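\documentclass[11pt]{article}
\usepackage[height=22cm,width=17cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\f}{\mathbf{f}}

\begin{document}
\title{On the Identifiability of Mixtures of Product Measures\\ from a Sublinear Number of Separable Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mixtures of $K$ product measures whose variables have $M$ states. Tahmasebi, Motahari and Maddah-Ali proved that $2K-1$ strongly separable variables make such a mixture identifiable. Criteria based on the ranks of single variables still need at least $(2K-1)/(M-1)$ variables. We call a variable $r$-separable if polynomials of degree $r$ interpolate at its $K$ frequency vectors. Every strongly separable variable is $(K-1)$-separable, while a variable in general position has $r$ of order $K^{1/(M-1)}$. We prove that the number of $r$-separable variables needed to guarantee identifiability is exactly $2r+1$ when $r\ge 30K^{5/6}$, is $2r+O(\sqrt K)$ in all cases, and is $\Theta(r)$ for fixed $M$. In particular, for fixed $M$, any $O(K^{1/(M-1)})$ variables suffice if each one separately is in general position, however their parameters are related. For unrestricted $M$, the threshold is $O(r\log\log K)$, and the factor $\log\log K$ cannot be removed. The proofs rest on a density inequality of Pl\"unnecke type for products of function spaces.
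\end{abstract}

\section{Introduction}

A population made of several hidden groups is commonly described by a finite mixture $\sum_{k=1}^K w_k\mathbb P_k$. In latent class analysis and population genetics, each $\mathbb P_k$ is a product of $L$ distributions on a set of size $M$. Estimating the parameters makes sense only if the model is identifiable, that is, if the mixture determines them up to the order of the components.

The question goes back at least to Teicher \cite{Tei}, who found the threshold $2K-1$ for binomial mixtures. For generic parameters, $O(\log K)$ variables suffice \cite{AMR}. A generic result does not cover models with repeated or algebraically related variables, so worst-case conditions are also needed. Tahmasebi, Motahari and Maddah-Ali \cite{TMM} gave one that is checked one variable at a time: $2K-1$ strongly separable variables, or $2K$ weakly separable ones, imply identifiability. Sample complexity under such a hypothesis is studied in \cite{GJMRS}.

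Tensor uniqueness theorems give stronger conditions of the same kind. Kruskal's theorem \cite{Kru,SB} gives identifiability when $\sum_\ell(k_\ell-1)\ge 2K-1$, where $k_\ell$ is the Kruskal rank of the frequency vectors of variable $\ell$. See \cite{VS} for grouped samples and \cite{LY} for nonparametric components. Lovitz and Petrov \cite{LP} require only that $\sum_\ell(d_\ell^S-1)\ge 2|S|-1$ for every set $S$ of at least two components, where $d_\ell^S$ is the rank of variable $\ell$ on $S$. In both criteria a variable contributes at most $M-1$, so for fixed $M$ they need linearly many variables. Fewer suffice if one assumes that large groups of variables have high joint rank \cite{COV,GS,LP}, but this is a hypothesis on how the variables fit together.

In this paper we show that conditions on single variables already give sublinear thresholds. We measure a variable by its \emph{separation degree} $r$, the least degree in which polynomials interpolate at its frequency vectors. In coding theory this number is called the Castelnuovo--Mumford regularity \cite{Ran}. For identically distributed variables, Kruskal's theorem immediately shows that $2r+1$ of them suffice. Our subject is variables that differ, each observed only once, so that the interpolating polynomials are not observable. We prove that the threshold is still exactly $2r+1$ for $r\ge30K^{5/6}$, that it is $(2+o(1))r$ when $r/\sqrt K\to\infty$, and that it is $\Theta(r)$ for fixed $M$. We also show that $2r+1$ is false in general.

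For the proofs, we attach to each variable a space of functions on the components and track a density of products of these spaces. Several ideas come from additive combinatorics. Our density inequality is modeled on Pl\"unnecke's inequality for Schnirelmann density \cite{Plu}. It uses Petridis's minimization argument \cite{Pet}, which was carried over to subspaces by Lecouvey \cite{Lec}. The exact threshold uses submodularity as in Hamidoune's isoperimetric method; see \cite{BL} for a version in algebras. The closest additive result is due to Hatami and de Quehen \cite{HQ} (see also \cite{LMP}): a finite abelian group $G$ is the sum of any $O(r\log\log|G|)$ subsets whose $r$-fold sumsets equal $G$. Our $\log\log K$ bound follows their iteration, and our matching example adapts theirs.

Section 2 defines the problem and Section 3 states the results. Sections 4 and 5 prove the two main theorems. The lemmas are proved in the appendices.

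\textbf{Notation.} We write $[n]=\{1,\dots,n\}$. For a finite set $S$, $\R^S$ is the algebra of real functions on $S$. For subspaces $X,Y\subseteq\R^S$, $XY$ is the span of the products $xy$, and $X^t$ is the $t$-fold product. An empty product is the space of constants. For $T\subseteq S$, $X_T$ is the space of restrictions to $T$, and $X\cap\R^T$ is the space of functions in $X$ that vanish outside $T$. The support of $X$ is the set of points where some function in $X$ is nonzero.

\section{Problem Statement}

Let $K,M\ge2$. A model consists of positive weights $w_1,\dots,w_K$ with sum one and probability vectors $\f_{k\ell}\in\R^M$, for $k\in[K]$ and $\ell\in[L]$, called frequency vectors. Its $k$th component is $\f_{k1}\otimes\cdots\otimes\f_{kL}$, and its mixture distribution is
\[
\f=\sum_{k=1}^K w_k\,\f_{k1}\otimes\cdots\otimes\f_{kL}.
\]

\begin{definition}
A model is identifiable if every representation of $\f$ as a mixture of $K$ product distributions, with nonnegative weights, is a relabeling of the given one.
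\end{definition}

This is the definition of \cite{TMM}. No separability is assumed of the competing representation.

\begin{definition}
Let $r\ge1$. Variable $\ell$ is $r$-separable if for each $k$ some polynomial of degree at most $r$ is nonzero at $\f_{k\ell}$ and vanishes at $\f_{k'\ell}$ for all $k'\ne k$. Equivalently, $\f_{1\ell}^{\otimes r},\dots,\f_{K\ell}^{\otimes r}$ are linearly independent. The least such $r$ is the separation degree $r_\ell$. If there is none, $r_\ell=\infty$.
\end{definition}

\begin{remark}
A variable with pairwise distinct frequency vectors is $(K-1)$-separable. This includes the strongly and the weakly separable variables of \cite{TMM}. An $r$-separable variable exists exactly when $K\le\binom{r+M-1}{M-1}$, and then almost every variable is $r$-separable. We say that a variable is in \emph{general position} if its separation degree is the least $r$ satisfying this inequality.
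\end{remark}

\begin{definition}
For $r+1\le K\le\binom{r+M-1}{M-1}$, let $N(K,M,r)$ be the least $N$ such that every model with at least $N$ variables that are $r$-separable is identifiable. The model may have any number of other variables.
\end{definition}

\section{Main Results}

\begin{theorem}[Threshold for the number of $r$-separable variables]\label{T1}
Let $r+1\le K\le\binom{r+M-1}{M-1}$.
\begin{enumerate}
\item[(a)] We have $2r+1\le N(K,M,r)\le 2r+84\sqrt K$.
\item[(b)] If $r\ge\min\{30K^{5/6},(K-1)/2\}$, then $N(K,M,r)=2r+1$.
\end{enumerate}
\end{theorem}

\begin{remark}
The case $r=K-1$ gives the threshold $2K-1$ of \cite{TMM}. The range $r\ge(K-1)/2$ already follows from \cite{LP}. The new part of (b) is the range $30K^{5/6}\le r<(K-1)/2$. We have not optimized the constants.
\end{remark}

The second theorem covers small degrees and allows the degrees to differ.

\begin{theorem}[Sufficient condition based on the separation degrees]\label{T2}
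A model is identifiable if
\[
\sum_{\ell=1}^L\frac1{r_\ell}\ \ge\ \min\{\,8+3\ln(M-1),\ 5+3\ln\ln K\,\}.
\]
Conversely, for $K=M=2^{2^j}$ with $j\ge1$, there is a non-identifiable model with $\log_2\log_2K$ variables, all of them $2$-separable.
\end{theorem}

\begin{remark}
For fixed $M$, the two theorems give $N(K,M,r)=\Theta(r)$ over the whole range of $r$. For variables in general position the threshold is therefore $\Theta(K^{1/(M-1)})$. For example, with $K=1000$ and $M=4$ such variables have degree $17$, and $184$ of them suffice. The theorem of \cite{TMM} asks for $1999$ variables, and the single-variable criteria of \cite{SB,LP} ask for at least $667$.
\end{remark}

\begin{remark}
The separation degree is an obstruction for every individual variable. If a variable has finite degree $r\ge2$, then $r-1$ copies of it give distinct but linearly dependent components, so the weights are not identifiable.
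\end{remark}

\begin{remark}\label{blocks}
All separable binary variables have degree $K-1$, but blocks of them can do better. Theorem \ref{T2} also holds for disjoint blocks of at most $b$ variables, each block treated as one variable, with $M-1$ replaced by $b(M-1)$. Thus, for fixed $b$, $O(K^{1/b})$ binary variables suffice if each block separately is generic.
\end{remark}

\begin{remark}
We do not determine the exact threshold outside the range of Theorem \ref{T1}(b), or the best dependence on $M$ in Theorem \ref{T2}. The converse in Theorem \ref{T2} shows that $N(K,M,r)=2r+1$ cannot hold for all parameters.
\end{remark}

\section{Proof of Theorem 1}

We first turn the problem into one about dimensions of products of spaces and prove the density inequality. We then prove the upper bounds in (a) and (b), and finally the common lower bound.

\subsection{Products of spaces and their density}

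The support of a space $Y\subseteq\R^S$ has a unique finest partition into sets $T$ with $1_TY\subseteq Y$. We call these sets the \emph{parts} of $Y$, so that $Y=\bigoplus_TY_T$. We use two known results.

\emph{The linear Kneser inequality} (\cite{MZ}; \cite[Theorem 6]{LP}). If $S$ is the only part of $XV$, then $\dim XV\ge\dim X+\dim V-1$. Applying this to each part, for any $X$ and any $V\ni1$ we get
\begin{equation}\label{kneser}
\dim XV\ \ge\sum_{T\text{ part of }XV}(\dim X_T+\dim V_T-1).
\end{equation}

\emph{Macaulay's theorem} \cite[Theorem 4.2.10]{BH}. Let $1\in U$, $H(t)=\dim U^t$ and $\Delta_t=H(t)-H(t-1)$. Then $\Delta$ is the Hilbert function of the standard graded algebra $\bigoplus_tU^t/U^{t-1}$, so $\Delta_t\le t$ implies $\Delta_{t+1}\le\Delta_t$. Hence
\begin{equation}\label{mac}
\Delta_i\ge\min\{i+1,\Delta_t\}\ \text{ for }1\le i\le t;\qquad
\text{if }\Delta_t\le t,\text{ then }\Delta_i\le\Delta_t\ \text{ for }i\ge t.
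\end{equation}

A \emph{relation} is a nonempty finite set $Z$ of product distributions, with nonzero real numbers $c_z$ such that $\sum_zc_zz=0$. Write $z_I$ for the marginal of $z$ on a set $I$ of variables. Let $U_\ell\subseteq\R^Z$ be the span of the $M$ functions $z\mapsto z_\ell(m)$. It contains $1$. Put
\[
W_I=\prod_{\ell\in I}U_\ell,\qquad h(I)=\dim W_I.
\]
The evaluation functionals on $W_I$ satisfy the same linear dependencies as the marginals $z_I$. The next lemma is the reduction used by Lovitz and Petrov.

\begin{lemma}\label{rel}
Let $A_0\sqcup B_0$ be a relation with $|B_0|\le|A_0|$. It contains a relation $Z=A\sqcup B$, with $A\subseteq A_0$, $B\subseteq B_0$ and $s:=|A|\ge\max\{2,|B|\}$, such that
\begin{equation}\label{budget}
\sum_i\big(h(I_i)-1\big)\le 2s-2\qquad\text{for all pairwise disjoint sets }I_1,I_2,\dots
\end{equation}
If a model with distinct components is not identifiable, such a relation exists with $A$ consisting of components of the model.
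\end{lemma}
\begin{proof}See Appendix A.\end{proof}

In the last case we call $Z$ a \emph{witness}. If variable $\ell$ is $r$-separable, then $(U_\ell^r)_A=\R^A$. Moreover, a product $P$ of $j$ such spaces, with repetitions allowed, satisfies
\begin{equation}\label{krank}
\dim P_T\ge\min\{|T|,j+1\}\qquad(T\subseteq A).
\end{equation}
Indeed, each factor supplies a function that is nonzero at a given point of $A$ and zero at one other prescribed point of $A$.

We need two facts about powers and products. Put
\[
\gamma_t=\Big(\frac rt+\frac{3K}{t^2}\Big)^{-1}.
\]

\begin{lemma}\label{hilb}
Let $|S|\le K$, $1\in U$, $U^r=\R^S$ and $T\subseteq S$.
\begin{enumerate}
\item[(a)] If $U$ is a product of one or more spaces $V_i\ni1$ with $\sum_i(\dim V_i-1)\le d$, then $\dim U_T^t\ge\big(\frac{t+1}{r+1}\big)^d|T|$ for $1\le t\le r$.
\item[(b)] If $|T|\ge2$ and $1\le t\le r/2$, then $\dim U_T^t-1\ge\gamma_t|T|$.
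\end{enumerate}
\end{lemma}
\begin{proof}See Appendix B.\end{proof}

\begin{lemma}[Petridis's argument]\label{pet}
Fix a space $U$ and $\alpha\in\R$, and put $F(X)=\dim XU-\alpha\dim X$. Let $1\in V$. If $F(X)\le F(X')$ for all subspaces $X'\subseteq X$ of codimension at most $\dim XV-\dim X$, then $F(XV)\le F(X)$.
\end{lemma}
\begin{proof}See Appendix C.\end{proof}

\begin{definition}
The density of $W\subseteq\R^S$ is $\sigma(W)=\min_{\emptyset\ne T\subseteq S}\dim W_T/|T|$.
\end{definition}

The following theorem converts information about the power $U^t$, which is not observed, into a gain from a single factor $U$.

\begin{theorem}\label{T3}
Let $W,U\subseteq\R^S$, $1\in U$ and $t\ge1$. Let $x>0$ and $\eta,\gamma\ge0$ satisfy $\sigma(W)\ge x$, $\sigma(U^t)\ge\eta$, and $\dim U_T^t-1\ge\gamma|T|$ whenever $|T|\ge2$. Then
\[
\sigma(WU)\ge g(x):=x^{1-1/t}\varphi(x)^{1/t},\qquad\text{where }\ \varphi(x)=\max\{\eta,\min\{1,x+\gamma\}\}.
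\]
\end{theorem}

\begin{proof}
The hypotheses pass to restrictions, so it suffices to prove $\dim WU\ge g(x)|S|$. We use induction on $|S|$, the empty case being trivial. Choose a nonempty $S'\subseteq S$ maximizing $\mu=\dim(W\cap\R^{S'})/|S'|$, and put $W'=W\cap\R^{S'}$. Then $x\le\mu\le1$. Choose a nonzero $X\subseteq W'$ minimizing $\alpha=\dim XU/\dim X$. Lemma \ref{pet} with $V=U^j$ gives $\dim XU^{j+1}\le\alpha\dim XU^j$, so $\dim XU^t\le\alpha^t\dim X$.

We bound $\dim XU^t$ from below in two ways. Let $E$ be the support of $X$. By the choice of $\mu$, we have $\dim X\le\mu|E|$. Since $X$ contains a function with no zero on $E$,
\[
\dim XU^t\ge\dim U^t_E\ge\eta|E|\ge\frac\eta\mu\dim X.
\]
Next let $E_0$ be the union of the one-point parts of $XU^t$, and let $E_1=E\setminus E_0$. The kernel of the restriction $X\to X_{E_1}$ has dimension at most $\mu|E_0|$. By \eqref{kneser},
\[
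\dim XU^t\ge|E_0|+\dim X_{E_1}+\gamma|E_1|
\ge\dim X+\min\{1-\mu,\gamma\}|E|
\ge\frac{\min\{1,\mu+\gamma\}}{\mu}\dim X.
\]
Hence $\alpha^t\ge\varphi(\mu)/\mu$. As $g$ is nondecreasing,
\[
\dim W'U\ge\alpha\mu|S'|\ge g(\mu)|S'|\ge g(x)|S'|.
\]
The space $W'U$ lies in the kernel of the restriction of $WU$ to $S\setminus S'$. By induction, the image has dimension at least $g(x)|S\setminus S'|$. Adding the two bounds completes the proof.
\end{proof}

\subsection{Proof of the sufficiency part of Theorem 1(a)}

Iterating Theorem \ref{T3} shows that each variable adds nearly $1/r$ to the density.

\begin{lemma}\label{lin}
Let $|S|\le K$ and $0\le j\le r$. If $1\in U_i$ and $U_i^r=\R^S$ for $i\in[j]$, then $\sigma(U_1\cdots U_j)\ge(j-9\sqrt K)/r$.
\end{lemma}
\begin{proof}See Appendix D.\end{proof}

Put $b=\lceil27\sqrt K\rceil$ and $r'=\max\{r,b\}$. Suppose that a model with $2r'+b+2$ variables that are $r$-separable has a witness. These variables are also $r'$-separable. Divide them into groups of sizes $r',r',b,1,1$. Lemma \ref{lin} on $S=A$, together with \eqref{krank} for the two singletons, gives
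\[
\sum_{i=1}^5\big(h(I_i)-1\big)\ge\frac{2r'+b-27\sqrt K}{r'}\,s-3+2\ge2s-1.
\]
This contradicts \eqref{budget}. Thus $N(K,M,r)\le2r'+b+2\le2r+3b\le2r+84\sqrt K$.

\subsection{Proof of the sufficiency part of Theorem 1(b)}

Let $\Lambda$ be a set of $2r+1$ variables that are $r$-separable, and suppose that there is a witness $Z=A\sqcup B$. Applying \eqref{budget} to the singletons of $\Lambda$ gives $s\ge r+2$. The $r$th power of a two-dimensional space has dimension at most $r+1$, so $\dim U_\ell\ge3$ for $\ell\in\Lambda$. A second application of \eqref{budget} gives $4r+2\le2K-2$. This settles the case $r\ge(K-1)/2$.

Assume now that $r\ge30K^{5/6}$. We will prove that
\begin{equation}\label{goal}
h(I)\ge s\qquad\text{for every }I\subseteq\Lambda\text{ with }|I|=r.
\end{equation}
Two disjoint such sets and the remaining variable of $\Lambda$ then contradict \eqref{budget}. Note that $h(I)$ is a dimension on all of $Z$, including the points of the competing mixture.

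Put
\[
\kappa=K/r,\qquad\rho=s/r,\qquad D=\lceil18\kappa\sqrt K\rceil,\qquad t=\lceil24\kappa^2\rceil,\qquad\beta=\lceil\kappa^2t\rceil,
\]
and let $\nu$ be the least integer greater than $\rho-\frac12$. We have $1<\rho\le\kappa\le K^{1/6}/30$, $D\le19\kappa\sqrt K$ and $\beta\le26\kappa^4$. It follows that
\begin{equation}\label{sizes}
1\le\nu\le2\kappa,\qquad\nu(\nu+1)\le t\le\beta\le D/10,\qquad\kappa D\le r/1000.
\end{equation}
For $I\subseteq\Lambda$ with $|I|\le r$, and for $T\subseteq A$, we have
\begin{equation}\label{approx}
\dim(W_I)_T\ge\frac{|I||T|}r-\frac D2,\qquad h(I)\le\rho|I|+D.
\end{equation}
The first bound is Lemma \ref{lin}. For the second, split $\Lambda\setminus I$ into sets of sizes $r$, $r-|I|$ and $1$, and insert the first bound into \eqref{budget}.

So a variable adds about $\rho$ dimensions on average. The next lemma gives a bound for each single step.

\begin{lemma}\label{iso}
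Let $\ell\in\Lambda$, $U=U_\ell$ and $\partial Y=\dim YU-\dim Y$. Then $\partial Y\ge\nu$ in each of the following cases.
\begin{enumerate}
\item[(i)] $Y$ has codimension at most $\nu$ in a product $P$ of at least $D$ spaces $U_i$, $i\in\Lambda$, with repetitions allowed, and $\dim P\le r/10$.
\item[(ii)] $Y=W_I$, where $I\subseteq\Lambda\setminus\{\ell\}$ and $D\le|I|\le r$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix E.\end{proof}

Fix $I$ as in \eqref{goal}, order it, and let $I_j$ consist of its first $j$ elements. By Lemma \ref{iso}(ii), $h(I_{j+1})-h(I_j)\ge\nu$ for $D\le j<r$. Equality holds for some $j$ with $D\le j<4D$, since otherwise
\[
h(I_{4D})>\rho D-\tfrac D2+3D\big(\rho+\tfrac12\big)=4D\rho+D,
\]
contrary to \eqref{approx}. Fix this $j$, put $W=W_{I_j}$, and let $U$ be the space of the next variable. Then
\begin{equation}\label{Wj}
\partial W=\nu,\qquad\dim W\le\rho j+D\le j\nu+3D,\qquad h(I)\ge\dim W+(r-j)\nu.
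\end{equation}

Put $q=4D$, so that $\dim W+q\nu\le19\kappa D\le r/10$. We estimate $\dim WU^q$ by multiplying its factors in two orders.

First start from $W$. Suppose that $i<q$ and that $P=WU^i$ satisfies $\partial P\le\nu$ and $\dim P\le\dim W+i\nu$. By Lemma \ref{iso}(i), every subspace $Y\subseteq P$ of codimension at most $\nu$ has $\partial Y\ge\nu\ge\partial P$. Lemma \ref{pet}, with $\alpha=1$ and $V=U$, gives $\partial(PU)\le\nu$. By induction, $\dim WU^q\le\dim W+q\nu$.

Now start from $U^q$ and multiply by the $j$ factors of $W$. All intermediate spaces lie in $WU^q$, so Lemma \ref{iso}(i) applies at each step. Hence $\dim WU^q\ge\dim U^q+j\nu$.

Let $H(i)=\dim(U^i)_A$, with increments $\Delta_i$. The two estimates and \eqref{Wj} give
\[
H(q)\le\dim W+(q-j)\nu\le q\nu+3D.
\]
If $\Delta_q\ge\nu+1$, then \eqref{mac} and \eqref{sizes} give $H(q)\ge(q-\nu)(\nu+1)>q\nu+3D$, which is impossible. So $\Delta_q\le\nu\le q$, and \eqref{mac} yields
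\[
s=H(r)\le H(q)+(r-q)\nu\le\dim W+(r-j)\nu\le h(I).
\]
This proves \eqref{goal}.

\subsection{Proof of the necessity part of Theorem 1}

We place the finite-difference example of \cite{TMM} on an edge of a lattice simplex. For $a\in\R^M$ with coordinate sum $r$, put $\f(a)=\frac{1-\varepsilon}M(1,\dots,1)+\frac\varepsilon ra$, where $\varepsilon>0$ is small. Choose $K$ nonnegative integer vectors $a$ with sum $r$, including the $r+1$ vectors $(i,r-i,0,\dots,0)$. Take the components $\f(a)^{\otimes2r}$.

The polynomial $\prod_m\prod_{0\le i<a_m}(x_m-i)$ has degree $r$, is nonzero at $a$, and vanishes at the other chosen vectors. Since $a\mapsto\f(a)$ is affine and injective, all $2r$ variables are $r$-separable.

Put $p(i)=\f(i/2,r-i/2,0,\dots,0)$. For small $\varepsilon$, these are probability vectors for $0\le i\le2r+1$. Each entry of $p(i)^{\otimes2r}$ is a polynomial in $i$ of degree at most $2r$, so
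\[
\sum_{i\text{ even}}\binom{2r+1}ip(i)^{\otimes2r}=\sum_{i\text{ odd}}\binom{2r+1}ip(i)^{\otimes2r}.
\]
The left side involves $r+1$ of our components. Give them weights proportional to these coefficients, and give the others any positive weights. Replacing them by the $r+1$ components on the right produces a different model with the same mixture. Hence $N(K,M,r)\ge2r+1$. \qed

\section{Proof of Theorem 2}

\subsection{Proof of the sufficiency part}

Here we iterate Theorem \ref{T3} using Lemma \ref{hilb}(a).

\begin{lemma}\label{expo}
Let $|S|\le K$ and $d\ge1$. Let $U_1,\dots,U_j\subseteq\R^S$ be as in Lemma \ref{hilb}(a), with $U_i^{r_i}=\R^S$. Put $\omega=\sum_i1/r_i$ and $W=U_1\cdots U_j$. Then $-\ln\sigma(W)\le e^{-\omega}\ln K$. If $\omega\ge1$, then also $-\ln\sigma(W)\le d\,e^{1-\omega}$.
\end{lemma}
\begin{proof}See Appendix F.\end{proof}

Take $d=M-1$, or $d=b(M-1)$ for the blocks of Remark \ref{blocks}. Put $\tau=\frac54+\ln\min\{ed,\ln K\}$, so that $\tau>\frac12$. Give variable $\ell$ the weight $1/r_\ell$. By hypothesis the total weight is at least $3\tau+1$.

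List the variables by increasing degree and form groups greedily. Close a group as soon as it contains a variable of degree one or has weight at least $\tau$. Each group has weight at most $\tau+\frac12$, so we obtain three closed groups $I_1,I_2,I_3$.

Suppose that there is a witness. Since $e^{-5/4}<\ln\frac43$, Lemma \ref{expo} shows that each $(W_{I_i})_A$ has density greater than $\frac34$. (For a variable of degree one the density is $1$.) Thus $h(I_i)\ge(3s+1)/4$, and
\[
\sum_{i=1}^3\big(h(I_i)-1\big)\ge\tfrac94(s-1)>2s-2.
\]
This contradicts \eqref{budget}.

\subsection{Proof of the converse part}

We adapt \cite[Example 3]{HQ}. Let $n=2^j$. Index the components by $x\in\{\pm1\}^n$ and the states by the subsets $E\subseteq[n]$, and put $\chi_E(x)=\prod_{i\in E}x_i$. For $\ell\in[j]$, cut $[n]$ into consecutive intervals of length $2^\ell$. Let $\mathcal E_\ell$ be the family of sets that avoid the left half or the right half of each interval.

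In variable $\ell$ of component $x$, give probability $1/K+\chi_E(x)/K^2$ to each nonempty $E\in\mathcal E_\ell$, and probability $1/K$ to each $E\notin\mathcal E_\ell$. The remaining mass is positive and goes to $\emptyset$. As functions of $x$, these probabilities span $U_\ell=\operatorname{span}\{\chi_E:E\in\mathcal E_\ell\}$. Every set is a disjoint union of two members of $\mathcal E_\ell$, so $U_\ell^2$ contains all the characters. Each variable is therefore $2$-separable.

Take any $E_\ell\in\mathcal E_\ell$ for $\ell\in[j]$. The set $E_j$ avoids a half of $[n]$, the set $E_{j-1}$ avoids a half of that half, and so on. Some point therefore lies in no $E_\ell$, so $\prod_\ell\chi_{E_\ell}\ne\chi_{[n]}$. Hence $\chi_{[n]}$ is orthogonal to $U_1\cdots U_j$, and the two weight vectors $(1\pm\frac12\chi_{[n]}(x))/K$ give the same mixture. The components are distinct, so the model is not identifiable. \qed

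\appendix

\section{Proof of Lemma 1}

Partition the relation into minimal nonempty subsets on which $\sum c_zz=0$. One of them, $Z=A\sqcup B$, has $|B|\le|A|$. Two distinct probability distributions are linearly independent, so $|Z|\ge3$ and $s\ge2$.

The space $W_{[L]}$ is orthogonal to $c$, so $h([L])\le|Z|-1\le2s-1$. If $1_TW_I\subseteq W_I$, then $1_TW_{[L]}\subseteq W_{[L]}$, and therefore $\sum_{z\in T}c_zz=0$. By minimality, $Z$ is the only part of each $W_I$. Repeated use of the Kneser inequality gives $\sum_i(h(I_i)-1)\le h([L])-1$, which proves \eqref{budget}.

For the last claim, subtract a competing representation from the model, combine equal product distributions, and delete zero terms. Some terms remain, because the model has $K$ distinct components and the competitor is not a relabeling. Let $A_0$ be the remaining components of the model and $B_0$ the other remaining terms. The $K-|A_0|$ deleted components occur in the competitor, so $|B_0|\le|A_0|$.

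\section{Proof of Lemma 2}

After restriction we may assume $T=S$. Put $H(t)=\dim U^t$.

(a) Let $V$ be spanned by $v_0,\dots,v_p$, and let $Y$ have a basis $(y_i)$. Order the pairs $(i,a)$, with $a\in\mathbb Z_{\ge0}^{p+1}$ of sum $t$, lexicographically. Call a pair standard if $y_iv^a$ is not in the span of the earlier ones. There are $\dim YV^t$ standard pairs. Lowering a positive exponent of a standard pair gives a standard pair, since dependencies can be multiplied by $v_m$. Therefore
\[
(t+1)\dim YV^{t+1}=\sum_{\substack{(i,a)\text{ standard}\\|a|=t+1}}\ \sum_ma_m
\le\sum_{\substack{(i,b)\text{ standard}\\|b|=t}}\ \sum_m(b_m+1)=(t+p+1)\dim YV^t.
\]
So $\dim YV^{t+1}\le(\frac{t+2}{t+1})^p\dim YV^t$. Applying this to each factor of $U$ in turn gives $H(t+1)\le(\frac{t+2}{t+1})^dH(t)$. Multiplying these inequalities up to $H(r)=|T|$ proves (a).

(b) Put $G=H(t)-1$. We must show that $|T|/G\le r/t+3K/t^2$. If $H(t)=|T|$, then $|T|/G\le2\le r/t$. Otherwise $H$ increases strictly up to $t$, so $t\le G\le K$. If $G\ge t^2/2$ or $G\ge tK/r$, the claim follows from $|T|\le K$.

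In the remaining case put $\delta=\Delta_t$. By \eqref{mac}, $G<t^2/2$ forces $\delta\le t$, and $G\ge t\delta-\delta^2/2\ge t\delta/2$. In particular $\delta\le2K/r$. Using \eqref{mac} again,
\[
|T|\le1+G+(r-t)\delta\le1+\frac{rG}t+\frac{r\delta^2}{2t}.
\]
Dividing by $G$ gives $|T|/G\le1/t+r/t+r\delta/t^2\le r/t+3K/t^2$.

\section{Proof of Lemma 3}

We have $(P+Q)U=PU+QU$ and $(P\cap Q)U\subseteq PU\cap QU$. Hence
\[
F(P+Q)+F(P\cap Q)\le F(P)+F(Q).
\]
Also, $F$ is unchanged when a space is multiplied by a function without zeros. By adding large constants, choose a basis $v_1=1,v_2,\dots$ of $V$ consisting of such functions. Put $P_i=v_1X+\dots+v_iX$. The codimension of $P_i\cap v_{i+1}X$ in $v_{i+1}X$ is $\dim P_{i+1}-\dim P_i\le\dim XV-\dim X$. So $F(P_i\cap v_{i+1}X)\ge F(v_{i+1}X)$, and the displayed inequality gives $F(P_{i+1})\le F(P_i)$. The first $P_i$ is $X$ and the last is $XV$.

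\section{Proof of Lemma 4}

We may assume $r\ge9\sqrt K$. The densities of the partial products are nondecreasing and at least $1/K$. If the last one exceeds $1-2\sqrt K/r$, we are done. Otherwise, consider a step that starts at density $x\le1-2\sqrt K/r$.

Take $t=\lceil\sqrt{Kx}\rceil$. Then $\sqrt{Kx}\le t\le2\sqrt{Kx}\le r/2$ and $\gamma_t\le t/r\le1-x$. By Theorem \ref{T3}, Lemma \ref{hilb}(b) and the inequality $\ln(1+y)\ge y/(1+y)$, the density increases by at least
\[
\frac xt\ln\Big(1+\frac{\gamma_t}x\Big)\ge\frac1{t/\gamma_t+t/x}=\frac1{r+3K/t+t/x}\ge\frac1{r+4\sqrt{K/x}}=:\delta.
\]
Since $x\ge1/K$, we have $\delta\le x/4$. For $\Psi(x)=rx+9\sqrt{Kx}$ it follows that
\[
\Psi(x+\delta)-\Psi(x)=\delta\Big(r+\frac{9\sqrt K}{\sqrt{x+\delta}+\sqrt x}\Big)\ge1.
\]
After $j$ steps, the density $x$ thus satisfies $j\le\Psi(x)\le rx+9\sqrt K$.

\section{Proof of Lemma 5}

We use \eqref{sizes} throughout. In case (ii) put $P=Y$. Suppose that $\lambda:=\partial Y\le\nu-1$, so that $\lambda\le\rho-\frac12<\kappa$.

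\emph{Step 1: a subspace that grows slowly.} Choose $X\subseteq Y$ minimizing $\partial X-\dim X/(\kappa t)$. Comparison with $Y$ shows that $\partial X\le\lambda$ and $\dim Y-\dim X\le\kappa^2t\le\beta$. Lemma \ref{pet} gives
\[
\partial(XU^i)\le\lambda+\frac{\dim XU^i-\dim X}{\kappa t}.
\]
If $\dim XU^i-\dim X\le i\lambda$ and $i<t$, the fraction is less than one, so the integer $\partial(XU^i)$ is at most $\lambda$. By induction, $Y'=XU^t$ satisfies
\begin{equation}\label{slow}
\dim Y'-\dim X\le t\lambda\le\beta.
\end{equation}

\emph{Step 2: many parts contribute no growth.} Call a part of $Y'$ \emph{idle} if it contains exactly one point of $A$ and all functions in $U$ are constant on it. Let $n$ be the number of idle parts. Every other part $T$ satisfies $\dim U_T^t-1\ge\gamma_t|T\cap A|$. This follows from Lemma \ref{hilb}(b) if $|T\cap A|\ge2$, and is immediate otherwise.

The space $X$ has codimension at most $2\beta$ in $P$, so by \eqref{krank} its support misses at most $2\beta$ points of $A$. By \eqref{kneser} and \eqref{slow}, $\gamma_t(s-n-2\beta)\le t\lambda$. Hence
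\[
s-n-2\beta\le\lambda\Big(r+\frac{3K}t\Big)\le s-\frac r2+\frac{3\kappa^2r}t\le s-\frac{3r}8,
\]
and $n\ge r/4$. In case (i), this contradicts $n\le\dim Y'\le r/10+\beta$. From now on we are in case (ii).

\emph{Step 3: many idle parts are pairs.} Let $A'$ and $B'$ be the points of $A$ and $B$ outside the idle parts. By \eqref{approx} and \eqref{slow},
\[
\rho|I|+D+\beta\ge\dim Y'\ge n+\dim X_{A'}\ge n+\frac{|I|(s-n)}r-\frac D2-\beta.
\]
So $n(1-|I|/r)\le2D$, and therefore $r-|I|\le8D$. The last inequality of the display now gives $\dim X_{A'}\ge|A'|-9\kappa D$.

Let $J=[L]\setminus(I\cup\{\ell\})$. It contains at least $r$ variables of $\Lambda$. Define
\[
R=\Big\{v\in W_J:\ \sum_{z\in Z}c_zy(z)v(z)=0\ \text{ for all }y\in Y'\Big\}.
\]
The condition holds automatically for $y\in X\subseteq W_I$, so $R$ has codimension at most $\beta$ in $W_J$. By \eqref{approx}, $\dim R_{A'}\ge|A'|-\kappa D$. For every part $T$ of $Y'$ we have $1_TX\subseteq Y'$, and so
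\begin{equation}\label{local}
\sum_{z\in T}c_zx(z)v(z)=0\qquad(x\in X,\ v\in R).
\end{equation}
Subtracting these identities for the idle parts from the sum over $Z$, we see that the bilinear forms $\sum_{A'}c_zx(z)v(z)$ and $-\sum_{B'}c_zx(z)v(z)$ agree on $X\times R$. By Sylvester's rank inequality, the first has rank at least $|A'|-10\kappa D$. The second has rank at most $|B'|$. Since $|B|\le s$, the idle parts contain at most $n+10\kappa D$ points of $B$.

Let $n_0$ and $n_1$ count the idle parts with no point and with one point of $B$. Then $n_1+2(n-n_0-n_1)\le n+10\kappa D$. If $\{a\}$ is an idle part, \eqref{local} shows that $R$ vanishes at $a$. Hence $n_0\le\beta$ by \eqref{krank}, and
\[
n_1\ge n-2\beta-10\kappa D\ge4\beta+1.
\]

\emph{Step 4: the pairs give a relation that is too short.} Take $4\beta+1$ idle parts $\{a,b\}$ with $a\in A$ and $b\in B$. By \eqref{krank}, the evaluations at these points $a$ are independent on $W_I$ and on $W_J$. After discarding $\beta$ pairs twice, we keep $2\beta+1$ pairs for which they are independent on $X$ and also on $R$. For each such pair, \eqref{local} shows that evaluation at $a$ is a nonzero multiple of evaluation at $b$ on $X$, and likewise on $R$.

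The points $a$ and $b$ of a pair are distinct and agree in variable $\ell$, so $a_I\ne b_I$ or $a_J\ne b_J$. Choose $G\in\{I,J\}$ and $\beta+1$ pairs with $a_G\ne b_G$. Each gives a functional $y\mapsto y(a)-\mu_ay(b)$ on $W_G$, with $\mu_a\ne0$. All these functionals vanish on one subspace of codimension at most $\beta$, namely $X$ or $R$, so they are linearly dependent.

The $2\beta+2$ marginals $a_G,b_G$ are distinct, because points from different pairs have non-proportional evaluations. We therefore have a relation on the variables $G$ with equally many marginals from $A$ and from $B$, at most $\beta+1$ of each. Every variable of $G\cap\Lambda$ distinguishes any two points of $A$. Lemma \ref{rel}, applied to this relation and the singletons of $G\cap\Lambda$, gives $|G\cap\Lambda|\le2\beta$. This contradicts $|G\cap\Lambda|\ge D$.

\section{Proof of Lemma 6}

Start from the constants, whose density is at least $1/K$. Consider multiplication by a factor $U$ with $U^r=\R^S$. Theorem \ref{T3}, with $t=r$ and $\eta=1$, shows that $-\ln\sigma$ is multiplied by at most $1-1/r\le e^{-1/r}$. This proves the first bound.

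For the second, let $u$ and $u'$ be the values of $-\frac1d\ln\sigma$ before and after the step. Theorem \ref{T3} and Lemma \ref{hilb}(a) give
\begin{equation}\label{ustep}
u-u'\ge\frac1t\Big(u-\ln\frac{r+1}{t+1}\Big)\qquad(1\le t\le r).
\end{equation}
Define the convex decreasing function $\Phi$ by $\Phi(u)=1-\ln u$ for $0<u\le1$, $\Phi(u)=e^{1-u}$ for $u\ge1$, and $\Phi(0)=\infty$. We claim that $\Phi(u')\ge\Phi(u)+1/r$. If $r=1$ or $u\le1$, this follows from $u'\le(1-1/r)u$. Otherwise put $y=r\Phi(u)\in(0,r)$.

If $y<1$, take $t=1$ in \eqref{ustep}. Then $u'\le\ln r$, so $\Phi(u')\ge2/r>\Phi(u)+1/r$.

If $y\ge1$, take $t=\lfloor y\rfloor\le r-1$. Since $\Phi'(u)=-y/r$ and $u=1+\ln(r/y)$, convexity and \eqref{ustep} give
\[
\Phi(u')-\Phi(u)\ge\frac{\psi(y)}{rt},\qquad\psi(y)=y\Big(1+\ln\frac{r(t+1)}{y(r+1)}\Big).
\]
The function $\psi$ is concave, with $\psi(t)\ge t$ and $\psi(t+1)\ge(t+1)(1-1/r)\ge t$. So $\psi(y)\ge t$, which proves the claim.

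After all the steps, $\Phi(u)\ge\omega$. For $\omega\ge1$ this means $u\le e^{1-\omega}$.

\end{document}
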